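# Only Gaussian Sources Make the Sign-Sign Algorithm Stable on Every Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign-sign LMS algorithm, and its relatives with any bounded, odd, monotone regressor quantizer, are analyzed when the input is a stationary source seen through a linear channel. A dichotomy is proved for short memory sources of finite variance and full spectral support. If the source is Gaussian, the algorithm is stable for every channel, filter length and step size. If it is not, then for every large filter length there is an open set of channels on which the algorithm diverges, for every step size and from every initial condition. For a symmetric non-Gaussian source, every channel can be made divergent in this way by a perturbation of arbitrarily small power.

The method also gives a simple global test for white inputs, and a white input which passes the known eigenvalue test although the algorithm has no stationary distribution. For binary data, the distortion power that a $d$ tap filter is guaranteed to tolerate is shown to be of exact order $1/d$.

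## 1. Introduction

Adaptive filters that must run at high speed often replace the quantities in the LMS update by their signs. The parameter error then obeys

$$W_{k+1}=W_k-\mu\, q(X_k)\,\mathrm{sgn}(X_k^TW_k+U_k), \tag{1}$$

where $X_k=(x_{k-d+1},\dots,x_k)^T$ holds the last $d$ inputs, $U_k$ is a disturbance, and the quantizer $q$ acts on each coordinate. The choice $q=\mathrm{sgn}$ is the sign-sign algorithm.

Bucklew, Kurtz and Sethares [1], [2] asked when fixed step size recursions are stable and when they have stationary distributions. They singled out the sign-sign algorithm as lacking a simple test, and supplied a local one: the associated ordinary differential equation (ODE) is locally stable if the eigenvalues of

$$M=E\{q(X_k)X_k^T\} \tag{2}$$

have positive real parts. Two questions remain. Which inputs pass this test? And what happens to $W_k$ as $k\to\infty$ with $\mu$ fixed?

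An input is typically a known source, such as a data stream, filtered by an unknown channel. For LMS the channel is harmless, since $E\{X_kX_k^T\}$ is positive definite for every nonzero filtering of a source with a spectral density. We determine the sources for which (1) has a comparable guarantee.

Earlier positive results rest on special structure. Global results for white inputs, notably Gaussian and uniform ones, are in [3], [4]. For correlated Gaussian inputs, Bussgang's theorem [5] makes $M$ a positive multiple of the covariance matrix. A recent convergence theorem [6] assumes boundedness of the iterates along a subsequence and symmetry of the gradient components about their means. On the negative side, deterministic inputs can make the sign-sign algorithm diverge [7], [8], the signed regressor algorithm can be exponentially unstable [9], and there are counterexamples for signSGD [10]. The closest precedent is due to Sethares [11], who constructs locally destabilizing inputs for a large class of nonlinear data functions.

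In these negative results the input is designed to defeat the algorithm. They leave room for the hope that independent data symbols, or sources sufficiently close to Gaussian, are safe. We show that the Gaussian sources are the only safe ones. For any other symmetric source in our class, divergence at some filter length is a generic property of the channel, and reducing the step size does not cure it.

The mechanism is as follows. A non-Gaussian signal violates Stein's identity [12]. Consequently its quantized version remains correlated with the source even at a frequency where the channel has a narrow notch. A small gain of the appropriate sign inside the notch then makes the cross spectrum of the quantized and unquantized inputs negative in real part. A long filter can resolve this frequency. The main work is to show that the resulting unstable mode survives both nonlinearities in (1), at arbitrarily large parameter errors.

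## 2. Principal Theorems

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable or the operator norm of a matrix. The first two assumptions hold throughout.

**Assumption (C.1)** The function $q$ is odd, nondecreasing and not identically zero, and $|q|\le1$.

**Assumption (C.2)** The sequence $\{U_k\}_{k\ge0}$ is i.i.d. and independent of the pair $(W_0,\{x_k\})$. Its law has a density and is unbounded both above and below.

Fix the input and $d$. The algorithm is **stable** if, for every $\mu>0$ and every disturbance and initial condition satisfying C.2, the sequence $\{W_k\}$ is tight and (1) has a stationary solution. It is **divergent** if, for all such choices,

$$|W_k|\to\infty\ \text{in probability},\qquad P\{\liminf_k |W_k|/k>0\}>0 .$$

A divergent algorithm has no stationary solution satisfying C.2.

Dependence is measured as in Wu [13]. Let $\xi=\{\xi_n\}_{n\in\mathbb Z}$ be i.i.d., with shift $\theta$. For $Y=Y(\xi)$, let $\Delta_nY$ be $Y$ minus its value when $\xi_n$ is replaced by an independent copy. A process $z_k=z_0\circ\theta^k$ has **short memory** if $z_0\in L^2$ and $\sum_n\|\Delta_nz_0\|<\infty$. This class contains the i.i.d. sequences of finite variance. It is closed under summable linear filters, Lipschitz maps and independent sums. Its covariances and cross covariances are summable, by (7) below.

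**Assumption (C.3)** The source $\{a_k\}$ has mean zero and short memory.

**Assumption (C.4)** Its spectral density $f_a$ does not vanish identically on any interval.

A **channel** is an element $x_0$ of the closed linear span $\mathcal H$ of $\{a_k\}$ in $L^2$, identified with its output $x_k=x_0\circ\theta^k$. The squared distance between two channels is the power of the difference of their outputs. For a white source of unit variance, this is the energy of the difference of their impulse responses. The finite impulse response (FIR) channels are dense in $\mathcal H$. A process is **symmetric** if it has the same law as its negative.

Let $\mathcal U_d$ be the interior of the set of channels for which the $d$ tap algorithm is divergent and $M$ has an eigenvalue with negative real part.

**Theorem 2.1** *Assume C.1–C.4.*

*(a) If the source is Gaussian, the algorithm is stable for every nonzero channel and every $d$.*

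*(b) If the source is not Gaussian, then $\mathcal U_d$ is nonempty for all sufficiently large $d$. In particular, it contains FIR channels.*

*(c) If the source is symmetric and not Gaussian, then $\mathrm{dist}(x,\mathcal U_d)\to0$ as $d\to\infty$, for every channel $x$.*

Part (a) uses the classical Gaussian correlation identity. The new content lies in (b) and (c). Baire's theorem gives the following consequence.

**Corollary 2.1** *In case (c), the set $\bigcup_d\mathcal U_d$ is open and dense in $\mathcal H$. The channels that lie in infinitely many $\mathcal U_d$ form a dense $G_\delta$.*

The signed regressor algorithm has the ODE $\dot w=-Mw$ with $q=\mathrm{sgn}$, so its ODE is unstable on the same channels.

The proof has two main ingredients. The first is a global criterion which needs only ergodicity. Write $X=(x_1,\dots,x_d)^T$. For large $|w|$ the disturbance is negligible, and the mean update is governed by

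$$F(w)=E\{q(X)\,\mathrm{sgn}(X^Tw)\}.$$

For a symmetric matrix $A$, let $\ell_A(w,x)$ be the lower semicontinuous envelope of

$$(w,x,u)\mapsto w^TA\,q(x)\,\mathrm{sgn}(x^Tw+u),$$

evaluated at $u=0$. Put $L_A(w)=E\,\ell_A(w,X)$. The envelope accounts for atoms: if $X$ has a density, then $L_A(w)=w^TAF(w)$. Consider two conditions on the law of $X$.

- **(S)** For some positive definite $A$, $L_A(w)>0$ for all unit vectors $w$.
- **(D)** For some symmetric $A$ with a negative eigenvalue, $L_A(w)>0$ for all unit vectors with $w^TAw\le0$. In addition, $\Sigma=E\{q(X)q(X)^T\}$ is nonsingular.

**Theorem 2.2** *Let the input be stationary and ergodic. Under (S) the algorithm is stable, and under (D) it is divergent. If (D) holds, the input is finitely dependent and $W_0$ is deterministic, then $|W_k|\to\infty$ almost surely.*

The passage to large $|w|$ is in the spirit of Borkar and Meyn [14], and (D) is a form of Chetaev's instability condition.

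The second ingredient obtains (D) from the frequency domain. For $\gamma>0$, a standard normal variable $N$ and a short memory process $z$, define

$$g(x)=E\,q(x+\gamma N),\qquad \varphi_z(\omega)=\sum_jE\{g(z_0)z_j\}e^{\mathrm ij\omega}, \tag{3}$$

where $z$ has mean zero. The function $g$ is odd and smooth with bounded derivatives, and $g'>0$.

**Theorem 2.3** *Let $z$ be symmetric with short memory, and suppose that $\mathrm{Re}\,\varphi_z(\omega)<0$ for some $\omega$. For all large $d$ there is a positive definite circulant matrix $\Gamma$, with diagonal entries $\gamma^2$, such that the following holds. If $G\sim N(0,\Gamma)$ is independent of $Z=(z_1,\dots,z_d)^T$, then $X=Z+G$ satisfies (D), and its matrix $M$ has an eigenvalue with negative real part.*

The three theorems are proved in the Appendix.

## 3. Examples

### 3.1 White Inputs

For white inputs, global stability is decided by the sign of one number, apart from the boundary case in which that number vanishes.

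**Theorem 3.1** *Let $\{x_k\}$ be i.i.d. with an everywhere positive density, and put*

$$\Lambda_d=E\{q(x_1)\,\mathrm{sgn}(x_1+\dots+x_d)\}.$$

*The algorithm is stable if $\Lambda_d>0$ and divergent if $\Lambda_d<0$.*

*Proof.* Let $\tilde X$ be $X$ with coordinates $i$ and $j$ exchanged. Then

$$F_i(w)-F_j(w)=\tfrac12E\{(q(x_i)-q(x_j))(\mathrm{sgn}(X^Tw)-\mathrm{sgn}(\tilde X^Tw))\}.$$

Since $X^Tw-\tilde X^Tw=(w_i-w_j)(x_i-x_j)$, we have $(w_i-w_j)(F_i-F_j)\ge0$. The inequality is strict when $w_i\ne w_j$. To see this, consider $X$ near the point with $x_i=-x_j$ large and all other coordinates zero.

Let $\Pi$ be the orthogonal projection onto the constant vectors, and write $w=p+r$ with $p=\Pi w$. Then

$$r^TF(w)=\frac1d\sum_{i<j}(w_i-w_j)(F_i(w)-F_j(w))>0\quad\text{if } r\neq0. \tag{4}$$

Also, $F$ is continuous away from zero and $p^TF(p)=\sqrt d\,\Lambda_d|p|$. Thus $p^TF(w)$ has the sign of $\Lambda_d$ near the constant unit vectors, while (4) is bounded away from zero on the rest of the sphere. For small $\alpha>0$, the matrix $A=I-\Pi+\alpha^2\mathrm{sgn}(\Lambda_d)\Pi$ therefore verifies (S) or (D), respectively. The matrix $\Sigma$ is nonsingular because $X$ has a positive density. ∎

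Take $q=\mathrm{sgn}$ and $d=5$. If $x_k$ equals $1$ with probability $2/3$ and $-5$ otherwise, then

$$\Lambda_5=2(2/3)^5-\tfrac13=-\tfrac{17}{243}.$$

Now replace each sample by $999$ with probability $1/1000$, and add independent $N(0,10^{-4})$ noise. The new input has mean zero and a positive density, and $\Lambda_5<-0.05$. Its matrix is $M=E|x_1|\,I$, so it passes the eigenvalue test of [1]. Nevertheless $|W_k|\to\infty$ almost surely for every step size, even from $W_0=0$. Local stability therefore does not imply the existence of a stationary distribution.

### 3.2 Binary Data

Let $q=\mathrm{sgn}$, and let the $a_k$ be independent fair signs. Write $x_k=a_k+y_k$, where $y\in\mathcal H$ is the distortion introduced by the channel.

**Theorem 3.2** *The $d$ tap algorithm is stable whenever $Ey_0^2<1/(8d)$. For all large $d$ it is divergent for*

$$y_k=-\frac2d\sum_{|j|<d}a_{k-j},\qquad\text{for which}\quad Ey_0^2<\frac8d. \tag{5}$$

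*Proof.* Write $X=\mathbf a+Y$ for the corresponding windows. For unit $w$ we have $\ell_I(w,x)\ge|w^Tx|-\mathrm{dist}(x,\{\pm1\}^d)$. The sharp Khintchine inequality $E|w^T\mathbf a|\ge2^{-1/2}$ [15] gives

$$L_I(w)\ge E|w^T\mathbf a|-2E|Y|\ge2^{-1/2}-2(d\,Ey_0^2)^{1/2}.$$

This proves the first claim.

For (5), take $A=I-\Pi-\alpha^2\Pi$, with $\Pi$ as in Section 3.1 and $0<\alpha<1$. By homogeneity and evenness of $L_A$, it suffices to consider $w=p+r$ with $p=d^{-1/2}(1,\dots,1)^T$, $r\perp p$ and $|r|\le\alpha$. Then $X^Tw=\sum_nv_na_n$, where $v_n=r_n-d^{-1/2}$ for $1\le n\le d$.

By Hoeffding's inequality, $\max_i|y_i|<1$ over the window, outside an event of probability $2de^{-d/16}$. In that case $\mathrm{sgn}(X)=\mathbf a$. In particular $\|\Sigma-I\|\to0$. At least $(1-\alpha^2)d$ of the $v_n$ are nonzero, so the Littlewood–Offord bound [16] gives $P\{X^Tw=0\}=O(d^{-1/2})$. By the Cauchy–Schwarz inequality, uniformly in $r$,

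$$L_A(w)\ge E\{r^T\mathbf a\ \mathrm{sgn}(X^Tw)\}-\alpha^2E\{p^T\mathbf a\ \mathrm{sgn}(X^Tw)\}-o(1).$$

The first expectation is nonnegative by the exchange argument leading to (4), since $v_i-v_j=r_i-r_j$.

For the second, the variables $p^T\mathbf a$ and $X^Tp$ have covariance $-1$ and coefficients of size $O(d^{-1/2})$. Their variances are $1$ and a number in $[1,25]$. The central limit theorem gives

$$\limsup_d E\{p^T\mathbf a\ \mathrm{sgn}(X^Tp)\}\le-\tfrac15\sqrt{2/\pi}.$$

Since $\|X^Tr\|\le5\alpha$, the signs of $X^Tp$ and $X^Tw$ differ with probability at most $\sqrt\alpha+25\alpha+o(1)$. For a small fixed $\alpha$, another use of Cauchy–Schwarz gives $L_A(w)\ge\alpha^2/10-o(1)$. Hence (D) holds. ∎

On the channel (5), hard decisions on the input are wrong with exponentially small probability, and still the algorithm diverges. The first claim shows that $d$ must grow as the perturbation shrinks in Theorem 2.1(c).

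## 4. Conclusion

For sources satisfying C.3 and C.4, Gaussianity is necessary and sufficient for the sign-sign algorithm to be stable on all channels at all filter lengths. The same holds for every bounded, odd, monotone regressor quantizer, however fine. Genericity here refers to the power norm, in which a deep but narrow notch is a small perturbation, and the divergent length depends on the channel. For a given colored input and a given length, (S) and (D) are sufficient conditions and are not claimed to cover every case.

## Appendix: Proofs

### A.1 Proof of Theorem 2.2

Dividing $W_k$ and $U_k$ by $\mu$, we may take $\mu=1$. Each step then has length at most $\sqrt d$. Scale $A$ so that $\|A\|\le1$, and put $Q(w)=w^TAw$. Let $\mathcal K$ be the compact set of unit vectors on which $L_A>0$ is assumed. The process $(X_k,U_k)$ is ergodic, and we extend it to negative times.

For $w\in\mathcal K$ and $0<\varepsilon\le1/2$, define

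$$h_{w,\varepsilon}(x,u)=\inf\{v^TAq(x)\,\mathrm{sgn}(x^Tv+tu):\ |v-w|\le2\varepsilon,\ 0\le t\le\varepsilon\}.$$

These bounded functions increase, as $\varepsilon\downarrow0$, to a limit no smaller than $\ell_A(w,x)$. By compactness, finitely many balls $B(w_j,\varepsilon_j)$ cover $\mathcal K$, with $h_j=h_{w_j,\varepsilon_j}$ satisfying $Eh_j(X_0,U_0)\ge3\kappa$ for some $\kappa>0$. Put

$$\varepsilon=\min_j\varepsilon_j,\qquad S_{n,m}=\min_j\sum_{k=n}^{n+m-1}h_j(X_k,U_k).$$

Suppose that $W_n/|W_n|\in\mathcal K$ and $\varepsilon|W_n|\ge m\sqrt d$, with $m\ge1$. Taking $v=W_k/|W_n|$ and $t=1/|W_n|$ in the infimum gives

$$Q(W_{n+m})-Q(W_n)\le-2|W_n|S_{n,m}+md. \tag{6}$$

*Stability.* Under (S), put $V=\sqrt Q$, so that $V(w)\le|w|\le bV(w)$ for some $b$. Let $R\ge m\sqrt d/\varepsilon$. By (6) and concavity of the square root, $|W_n|\ge R$ implies

$$V(W_{n+m})-V(W_n)\le\zeta_n:=-S_{n,m}^++bS_{n,m}^-+\frac{bmd}{2R}.$$

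The ratio $S_{0,m}/m$ converges in $L^1$ to a positive constant. We can therefore fix $m$, and then $R$, so that $E\zeta_0<0$.

Let $\bar V_n=\sum_{i=0}^{m-1}V(W_{n+i})$. If $|W_n|\ge R$, then $\bar V_{n+1}\le\bar V_n+\zeta_n$. Otherwise $\bar V_{n+1}\le C:=m(R+m\sqrt d)$. As in Loynes' argument [17],

$$\bar V_n\le\max(\bar V_0,C)+\sup_{j\ge0}\sum_{i=n-j}^{n-1}\zeta_i .$$

The supremum is finite by the ergodic theorem, and its law does not depend on $n$. Hence $\{W_n\}$ is tight.

Now take a weak limit of the Cesàro averages of the shifted laws of the process $(W_k,X_k,q(X_k),U_k)$. The limit is stationary and retains the independence in C.2. It satisfies (1), because the discontinuity set $\{X_k^TW_k+U_k=0\}$ is null when $U_k$ has a density.

*Escape from inside the cone.* Under (D), choose $w_*$ and $0<c\le\kappa$ with $Q(w_*)<-c^2|w_*|^2$. Note that $c<1$. For $r>0$ and $n\geq 0$, put $m=\lfloor c\varepsilon(r+n)/\sqrt d\rfloor$, so that $m\le r+n$.

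The centered partial sums of each $h_j$ are $o(n)$ almost surely. Hence there is a finite random variable $r_0$, depending on $(X_k,U_k)_{k\ge0}$, such that for all $r\ge r_0$ and $n\ge0$,

$$m\ge1,\qquad S_{n,m}\ge2\kappa m,\qquad \kappa cr\ge d.$$

Suppose that $r\ge r_0$ and $Q(W_n)\le-c^2(r+n)^2$. Then $|W_n|\ge c(r+n)$, so (6) applies. Over the next $m$ steps $Q$ decreases by at least

$$3\kappa cm(r+n)\ge c^2\big((r+n+m)^2-(r+n)^2\big).$$

The supposition therefore holds again at time $n+m$. In between, $|W_k|\ge|W_n|/2\ge ck/4$. By induction, $|W_k|\ge ck/4$ for all $k$ whenever $|W_0|\ge r_0$ and $Q(W_0)\le-c^2|W_0|^2$.

*Reaching the cone.* Choose $t>0$ so small that $u=t\Sigma^{-1}w_*$ satisfies $|u^Tq(x)|\le1$ for all $x$. Given the input, take independent auxiliary signs $\sigma_k$ with means $-u^Tq(X_k)$. The strong law and the ergodic theorem give

$$-\frac1n\sum_{k<n}\sigma_kq(X_k)\to tw_*\quad\text{almost surely.}$$

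For almost every input path, we may thus fix a sign sequence with this limit.

Fix $R$. For large $n$, every point $v=w-\sum_{k<n}\sigma_kq(X_k)$ with $|w|\le R$ satisfies $Q(v)\le-c^2|v|^2$ and $|v|\ge nt|w_*|/2$. The event

$$\{\sigma_kU_k>|X_k|(R+k\sqrt d)\ \text{ for all }0\le k<n\}$$

forces $W_n=v$ whenever $W_0=w$. By C.2 it has positive probability given the input.

Let $r_n$ be $r_0$ shifted by $n$ steps. Given the input, it is independent of this event. Since $r_n/n\to0$ in probability, the conditional probability of $\{r_n\le nt|w_*|/2\}$ tends to one almost surely along a subsequence.

Taking a union over $n$ and over finite sign sequences, we obtain an event $B_R$, determined by $(X_k,U_k)_{k\geq0}$, with two properties. On $B_R$, every solution starting in $\{|w|\le R\}$ grows linearly. Also, $\pi_0=P(B_R\mid\text{input})>0$ almost surely.

*Divergence.* Let $\mathcal E=\{\liminf|W_k|/k>0\}$, and let $\mathcal F_k$ be generated by the entire input, $W_0$ and $U_0,\dots,U_{k-1}$. With $\pi_k$ the shift of $\pi_0$,

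$$P(\mathcal E\mid\mathcal F_k)\ge\pi_k\,1\{|W_k|\le R\}.$$

Taking $k=0$ and $R$ large shows that $P(\mathcal E)>0$. Off $\mathcal E$, the right side tends to zero by Lévy's zero-one law. On $\mathcal E$, it is eventually zero. Hence $\limsup_kP\{|W_k|\le R\}\le P\{\pi_0<\delta\}$ for every $\delta>0$, and so $|W_k|\to\infty$ in probability.

Finally, suppose that $\{X_k\}$ is $m$-dependent and $W_0$ is deterministic. Condition instead on $(X_i,U_i)_{i<k}$. The same inequality holds with $\pi_k$ replaced by the positive constant $P(B_{R+m\sqrt d})$. Each ball is then visited only finitely often. ∎

### A.2 An Approximate Bussgang Identity

Let $\mathcal P_nY=E(Y\mid\xi_j,\,j\le n)-E(Y\mid\xi_j,\,j<n)$. This is a conditional expectation of $\Delta_nY$, and it integrates to zero in $\xi_n$. Since $Y-EY=\sum_n\mathcal P_nY$ in $L^2$,

$$\mathrm{Cov}(Y,Y')=\sum_nE\{\mathcal P_nY\,\Delta_nY'\},\qquad|\mathrm{Cov}(Y,Y')|\le\sum_n\|\Delta_nY\|\,\|\Delta_nY'\|. \tag{7}$$

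For a finitely supported real sequence $w$, write $w^{[i]}_j=w_{i+j}$.

**Lemma A.1** *Let $s$ and $z$ be short memory processes built from $\xi$. Let $\Psi$ be a family of $C^2$ functions with $|\psi'|,|\psi''|\le C$. There are coefficients $\eta_j(w,\psi)$ such that, for $\psi\in\Psi$ and $e=\sum_jw_jz_j$,*

$$\mathcal R_i(w):=\mathrm{Cov}(s_i,\psi(e))-E\psi'(e)\,\mathrm{Cov}(s_i,e)=\sum_j\eta_j(w^{[i]},\psi)\,w_{i+j}. \tag{8}$$

*They have the following properties.*

*(i) Each $\eta_j$ is continuous in $w$ for the Euclidean norm, and $|\eta_j|\le b_j$ for a fixed summable sequence $\{b_j\}$.*

*(ii) Let $b_j(\delta)$ be the supremum of $|\eta_j(w,\psi)|$ over $\psi\in\Psi$ and over $w$ with $|w|\le2$ and $|w_l|\le\delta$ for all $|l|\le1/\delta$. Then $B(\delta):=\sum_jb_j(\delta)\to0$ as $\delta\to0$.*

*Proof.* By stationarity, take $i=0$. We have $\Delta_n\psi(e)=D_n\Delta_ne$, where $D_n=\int_0^1\psi'(e-t\Delta_ne)\,dt$. Thus (7) gives (8) with

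$$\eta_j=\sum_nE\{\mathcal P_ns_0\ \Delta_nz_j\ (D_n-E\psi'(e))\}.$$

The $(n,j)$ term is at most $2C\|\Delta_ns_0\|\,\|\Delta_{n-j}z_0\|$ in absolute value, and this bound is summable over both indices. By dominated convergence it suffices to treat one term. In that term, $\mathcal P_ns_0\,\Delta_nz_j$ is a fixed integrable variable. The other factor is bounded and depends continuously on $w$ in $L^2$. This proves (i).

For (ii), take any sequence of pairs $(w,\psi)$ with $|w|\le2$ and $w\to0$ coordinatewise. For each $l$,

$$\|\Delta_le\|\le\sum_j|w_j|\,\|\Delta_{l-j}z_0\|\to0.$$

Hence $D_n-\psi'(e)\to0$ in $L^2$, and this difference is uniformly bounded. By (7), $\mathrm{Cov}(Y,\psi'(e))\to0$ for every bounded $Y$ depending on finitely many $\xi_l$. Such variables are dense in $L^1$ and $\psi'$ is bounded, so the same holds for $Y=E(\mathcal P_ns_0\,\Delta_nz_j\mid\xi)$. The term therefore tends to zero. ∎

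### A.3 Proof of Theorem 2.3

Put $\beta=Eg'(z_0)>0$. Let $-\lambda<0$ be the minimum of $\mathrm{Re}\,\varphi_z$, attained at $\omega_0\in[0,\pi]$. Choose $\omega_d\in(2\pi/d)\mathbb Z\cap(0,\pi)$ with $\omega_d\to\omega_0$. The matrix

$$\Pi_{jl}=\frac2d\cos((j-l)\omega_d)$$

is the orthogonal projection onto the sinusoids of frequency $\omega_d$. Every unit vector $p$ in its range satisfies $\|p\|_\infty\le\sqrt{2/d}$.

Fix $0<\tau<\min(\gamma^2,\lambda/\beta)$, and set

$$\Gamma=\tau\Pi+\frac{d\gamma^2-2\tau}{d-2}(I-\Pi),\qquad A=I-\Pi-\alpha^2\Pi,$$

where $\alpha\in(0,1)$ will be chosen later. The matrix $\Gamma$ is circulant with diagonal $\gamma^2$. For $d\ge3$, its eigenvalue on the kernel of $\Pi$ lies in $[\gamma^2,3\gamma^2]$. The vector $X$ has a positive density, so $\Sigma$ is nonsingular and $L_A(w)=w^TAF(w)$.

Up to scaling, the nonzero vectors with $w^TAw\le0$ are

$$w=p+r,\qquad p=\Pi w,\quad|p|=1,\quad|r|\le\alpha. \tag{9}$$

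Below, constants do not depend on $d$ or $\alpha$. The notation $o(1)$ refers to $d\to\infty$ with $\alpha$ fixed, uniformly over (9).

*The linear part.* Gaussian integration by parts gives $M=T+\beta\Gamma$, where $T_{jl}=E\{g(z_j)z_l\}$. This Toeplitz matrix has symbol $\varphi_z$, so $r^TTr\ge-\lambda|r|^2$.

Its coefficients are summable. Hence the unit vector $d^{-1/2}(e^{\mathrm ij\omega})_j$ is an eigenvector of $T$ and of $T^T$, with eigenvalues $\varphi_z(\omega)$ and $\varphi_z(-\omega)$, up to errors that tend to zero uniformly in $\omega$. It follows that $p^TTp=-\lambda+o(1)$, while $r^TTp$ and $p^TTr$ are $o(1)$. Since $Aw=r-\alpha^2p$,

$$\begin{aligned}w^TAMw&\ge(\lambda-\beta\tau)(\alpha^2-|r|^2)+\beta(\gamma^2-\tau)|r|^2-o(1)\\&\ge\kappa\alpha^2-o(1),\end{aligned} \tag{10}$$

where $\kappa=\min\{\lambda-\beta\tau,\ \beta(\gamma^2-\tau)\}>0$.

*The nonlinear part.* Put $e=w^TZ$, $v^2=w^T\Gamma w\in[\tau,6\gamma^2]$, and $\psi(y)=E\,\mathrm{sgn}(y+vN)$. These functions $\psi$ form a family as in Lemma A.1. Since $\|e\|$ is bounded, $c(w)=E\psi'(e)$ lies between two positive constants $c_0$ and $c_1$.

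Let $N_1,N_2$ be jointly standard normal with correlation $\rho$, and let $|f_1|,|f_2|\le1$. The Hermite expansion and the Cauchy–Schwarz inequality give

$$\big|E\{f_1(N_1)f_2(N_2)\}-Ef_1(N)\,Ef_2(N)-\rho\,E\{Nf_1(N)\}E\{Nf_2(N)\}\big|\le\rho^2 .$$

Apply this conditionally on $Z$, with $N_1=G_i/\gamma$, $N_2=w^TG/v$ and $\rho=(\Gamma w)_i/(\gamma v)$. The result is

$$F_i(w)=E\{g(z_i)\psi(e)\}+(\Gamma w)_i\,E\{g'(z_i)\psi'(e)\}+O((\Gamma w)_i^2).$$

By symmetry, $Eg(z_i)=0$. Lemma A.1 with $s=g(z)$ therefore yields

$$F_i(w)-c(w)(Mw)_i=\mathcal R_i(w)+(\Gamma w)_i\,\mathrm{Cov}(g'(z_i),\psi'(e))+O((\Gamma w)_i^2). \tag{11}$$

By (7), the covariance in (11) is at most $\sum_jk_{j-i}|w_j|$ in absolute value, for a fixed summable sequence $\{k_j\}$. By the inequalities of Hölder and Young, the last two terms of (11) form a vector of Euclidean norm at most

$$C\|\Gamma w\|_4\big(\|w\|_4+\|\Gamma w\|_4\big)\le C'(d^{-1/4}+\alpha)^2.$$

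To bound $\mathcal R(w)$, split the factor $w_{i+j}$ in (8) as $r_{i+j}+p_{i+j}$.

- For large $d$ we have $\|w\|_\infty\le2\alpha$, so $|\eta_j(w^{[i]},\psi)|\le b_j(2\alpha)$ for all $i$. By Young's inequality, the part containing $r$ has norm at most $\alpha B(2\alpha)$.
- The part containing $p$ has $i$th coordinate at most $\sqrt{2/d}\sum_j|\eta_j(w^{[i]},\psi)|$. Given $\delta>0$, at most $4/\delta^2$ coordinates of $w$ exceed $\delta$ in absolute value. The sum is thus at most $B(\delta)$ for all but $(4/\delta^2)(2/\delta+1)$ indices $i$, and it is always at most $\sum_jb_j$. This part has norm at most $\sqrt2B(\delta)+o(1)$ for every $\delta$, and so is $o(1)$.

Combining these bounds,

$$|F(w)-c(w)Mw|\le\alpha B(2\alpha)+C'\alpha^2+o(1).$$

Since $|Aw|\le2\alpha$, inequality (10) now gives

$$w^TAF(w)\ge\alpha^2\big(c_0\kappa-2B(2\alpha)-2C'\alpha\big)-o(1).$$

Choose $\alpha$ to make the bracket positive, and then take $d$ large. This proves (D).

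Finally, for large $d$, (10) gives $w^TAMw\ge\kappa'|w|^2$ on the cone $\{w^TAw\le0\}$, for some $\kappa'>0$. Along a solution of $\dot w=-Mw$ starting inside the cone, $-w^TAw$ therefore grows exponentially. Hence $M$ has an eigenvalue with negative real part. ∎

### A.4 Inserting a Notch

**Lemma A.2** *Let $y$ be symmetric with short memory, and suppose that $y_0$ is not Gaussian. For every $\varepsilon>0$ there are $\gamma\in(0,\varepsilon)$ and an FIR filtering $z$ of $y$ such that $\|z_0-y_0\|<\varepsilon$ and $\min\mathrm{Re}\,\varphi_z<0$.*

*Proof.* Let $y_0$ have variance $\sigma^2$ and characteristic function $\chi$. Put $\nu(t)=\int\cos(tx)\,dq(x)$. By Fourier inversion, the defect in Stein's identity is

$$\begin{aligned}J(\gamma)&:=E\{g(y_0)y_0\}-\sigma^2Eg'(y_0)\\&=-\frac1{2\pi}\int\nu(t)\Big(\frac{\chi'(t)}t+\sigma^2\chi(t)\Big)e^{-\gamma^2t^2/2}\,dt .\end{aligned}$$

The factor multiplying the exponential is bounded, continuous and even. If $J$ vanished on $(0,\varepsilon)$, that factor would vanish identically, by uniqueness of the Laplace transform in the variable $t^2$. Since $\nu(0)>0$, this would give $\chi(t)=e^{-\sigma^2t^2/2}$ near zero. Then $y_0$ would have Gaussian moments and so be Gaussian. We may therefore fix $\gamma\in(0,\varepsilon)$ with $J(\gamma)\ne0$.

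Put $\beta=Eg'(y_0)$, $f_y(\omega)=\sum_jE\{y_0y_j\}e^{\mathrm ij\omega}$ and $\Theta=\varphi_y-\beta f_y$. The continuous function $\Theta$ has mean value $J(\gamma)$ and even real part. Hence $\mathrm{Re}\,\Theta(\omega_1)\ne0$ for some $\omega_1\in(0,\pi)$.

For a real number $t$, define

$$z_k=y_k+\frac{2(t-1)}L\sum_{j=1}^L\cos(j\omega_1)\,y_{k-j}=\sum_jw_jy_{k+j}.$$

Here $w=\delta_0+K$, where $\delta_0$ is the unit impulse. We have $\|K\|_1\le2|t-1|$, and $|K|\to0$ as $L\to\infty$. In particular $\|z_0-y_0\|\to0$. The frequency response $\hat w(\omega)=\sum_jw_je^{\mathrm ij\omega}$ satisfies $\hat w(\pm\omega_1)\to t$.

Apply Lemma A.1 with both processes equal to $y$ and with $\psi=g$, so that $e=z_0$. Summing (8) against complex exponentials gives

$$\varphi_z(\omega)=\hat w(-\omega)\Big(Eg'(z_0)\,\hat w(\omega)f_y(\omega)+\sum_n\mathcal R_n(w)e^{\mathrm in\omega}\Big). \tag{12}$$

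For $w=\delta_0$ the last sum is $\Theta(\omega)$. We claim that $\mathcal R(w)\to\mathcal R(\delta_0)$ in $\ell^1$. Indeed,

$$\mathcal R_n(w)=\eta_{-n}(w^{[n]},g)+\sum_j\eta_j(w^{[n]},g)K_{n+j}.$$

By (i), the first term converges to $\mathcal R_n(\delta_0)$ and is dominated by $b_{-n}$. For the second, fix $\delta>0$. When $L$ is large, the bound $b_j(\delta)$ applies for every $|n|>1/\delta$. The $\ell^1$ norm of the second term is then at most

$$B(\delta)\|K\|_1+(2/\delta+1)\|K\|_\infty\sum_jb_j.$$

Letting $L\to\infty$ and then $\delta\to0$ proves the claim.

By (12),

$$\varphi_z(\omega_1)\to t\,\Theta(\omega_1)+t^2\beta f_y(\omega_1).$$

The real part of this limit is negative when $t$ is small and has sign opposite to $\mathrm{Re}\,\Theta(\omega_1)$. Fix such a $t$, and take $L$ large. ∎

### A.5 Proof of Theorem 2.1

*Part (a).* The input is a nonzero Gaussian process with a spectral density, so $A=E\{XX^T\}$ is positive definite. For $w\ne0$, the conditional mean $E(\mathrm{sgn}(X^Tw)\mid x_i)$ has the sign of $x_i(Aw)_i$. Therefore $F_i(w)$ has the sign of $(Aw)_i$, and $w^TAF(w)>0$. Condition (S) holds, and Theorem 2.2 applies.

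The other two parts need two observations.

*Robustness.* Let $X=Z+G$ be as in Theorem 2.3. Suppose that $x^{(n)}$ are channels of bounded power whose windows $X^{(n)}$ converge in law to $X$. We claim that $x^{(n)}\in\mathcal U_d$ for large $n$.

If $w_n\to w$ are unit vectors in the cone of (D), lower semicontinuity gives

$$\liminf_nE\,\ell_A(w_n,X^{(n)})\ge L_A(w)>0.$$

By compactness, the positivity required in (D) holds for all large $n$. The matrices $\Sigma$ and $M$ converge, because $X$ has a density, $q$ has countably many discontinuities, and the second moments are bounded. Every channel output is ergodic. Thus, for large $n$, the algorithm is divergent by Theorem 2.2, and $M$ has an eigenvalue with negative real part.

The same reasoning applies to any sequence of channels within distance $1/n$ of $x^{(n)}$. Hence the $x^{(n)}$ are eventually interior points, as claimed.

*Producing $G$ from the source.* That limits of linear processes may contain independent Gaussian components is known [18]. We need the following version. Let $z$ be an FIR channel, and let $\Gamma$ be as in Theorem 2.3. Then there are FIR channels $x^{(n)}$ whose windows converge in law to $Z+G$, with $\|x^{(n)}_0-z_0\|\to\gamma$.

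Since $\Gamma$ is circulant, its entries are Fourier coefficients of a symmetric positive measure with finitely many atoms. By C.4, this measure is a weak limit of even continuous densities with compact support in $\{f_a>0\}$. Each such density equals $H^2f_a$ for an even continuous $H$, which can be approximated uniformly by cosine polynomials. There are therefore FIR channels $u$ whose window covariances tend to $\Gamma$.

Consider the FIR channel

$$z_k+\frac1{\sqrt n}\sum_{l=1}^nu_{k-lm}. \tag{13}$$

As $m\to\infty$, the windows of its $n+1$ summands become asymptotically independent and uncorrelated. This follows by approximating each in $L^2$ by a function of finitely many $\xi_j$. Next let $n\to\infty$ and use the central limit theorem. Finally let the window covariance of $u$ tend to $\Gamma$. A diagonal sequence has the required properties.

*Part (c).* Since the source is not Gaussian, some FIR channel $b$ has a non-Gaussian marginal. Let $x$ be an FIR channel and let $\delta>0$. As $m\to\infty$, the law of $x_0+\delta b_{-m}$ tends to that of an independent sum. By Cramér's theorem, an independent sum is Gaussian only if both summands are. The limit is thus not Gaussian, and neither is $x_0+\delta b_{-m}$ for large $m$. It follows that FIR channels with non-Gaussian marginals are dense in $\mathcal H$.

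Given any channel $x$ and $\varepsilon>0$, choose such an FIR channel $y$ within distance $\varepsilon$ of $x$. It is symmetric because the source is. Lemma A.2 supplies $z$ and $\gamma$, and Theorem 2.3 supplies $\Gamma$ for every large $d$. By the two observations, for all large $d$,

$$\mathrm{dist}(x,\mathcal U_d)\le\|x_0-y_0\|+\|y_0-z_0\|+\gamma<3\varepsilon .$$

*Part (b).* Take $b$ as above, and let $b'$ be an independent copy. The process $y=b-b'$ is symmetric with short memory, and $y_0$ is not Gaussian by Cramér's theorem. Lemma A.2 gives $z=\tilde b-\tilde b'$, where $\tilde b$ is an FIR channel and $\tilde b'$ is an independent copy. Theorem 2.3 applies to $z$ for every large $d$.

In (13), replace $z_k$ by $\tilde b_k-\tilde b_{k-(n+1)m}$. The same limits give FIR channels of bounded power whose windows converge in law to $Z+G$. By robustness, $\mathcal U_d$ is nonempty. ∎
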